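# Distributed Learning and Medium Access on Dependent Channels with the Optimal Regret Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed learning and channel access by secondary users who know neither their own number nor the channel statistics. Anandkumar, Michael, Tang and Swami obtained logarithmic regret for i.i.d. channels and a known number of users. Later work attained the centralized constant $L(\boldsymbol\mu)$ for independent channels. We remove independence both over time and across channels. A single policy has regret at most $(c(P)+o(1))\log n$ after $n$ slots on every sequence of channel states whose empirical joint law converges to a law $P$ with distinct means in $(0,1)$. The constant $c(P)$ never exceeds $L(\boldsymbol\mu)$. With two or more users it is strictly smaller for almost every $P$, and the ratio can be arbitrarily small. When slots are i.i.d. with law $P$, no uniformly good policy has a smaller constant, even under centralized control.

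## I. Introduction

In a cognitive network, secondary users transmit in the gaps left by primary users. Each secondary user senses one channel per slot. It must learn which channels are most often free while staying clear of the other secondary users. The throughput lost in doing so is the *regret*.

Anandkumar, Michael, Tang and Swami [1] studied this problem for i.i.d. primary traffic. Their main theorem gives $O(\log n)$ regret when the number of users is known. When it is unknown, they obtain $O(f(n)\log n)$ for any $f(n)\to\infty$. They ask whether logarithmic regret is possible in that case, and they list the i.i.d. assumption as one to be relaxed.

Primary traffic is dependent in two ways: a transmission can last many slots, and it can cover several channels. Does logarithmic regret survive an unknown dependence over time? Can dependence across channels be used to learn faster?

The second question is harder for distributed users than for a central agent. No user sees two channels in the same slot, so the users must compare their records slot by slot. These records contain on the order of $\log n$ bits. At one collision per bit, exchanging them would change the leading term of the regret.

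### A. Our Contributions

We propose a policy $\rho^{\mathrm{JOINT}}$ that is identical at all users and takes only the number of channels as input.

1. Its regret is at most $(c(P)+o(1))\log n$ on every individual sequence with limiting joint law $P$ (Theorem 2 and Corollary 1). No stochastic model or rate of convergence is assumed. The same bound holds in expectation for Markov and hidden Markov traffic.
2. The constant is optimal at every $P$, since it is a lower bound for centralized policies on i.i.d. slots (Theorem 3).
3. The constant is strictly below the best previous one, $L(\boldsymbol\mu)$, under a generic dependence condition. In a simple wideband model, $c(P)$ stays bounded while $L(\boldsymbol\mu)\to\infty$ (Theorem 4).

The policy sends $\Theta(\log t)$ bits around slot $t$ with two collisions, using a code that works for every pattern of free slots of positive density. A short random seed lets the users sample the channels jointly. The evidence from each joint sample determines how long they wait before taking the next.

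*Remark:* We keep the perfect sensing, common start and static benchmark of [1], and we use common channel labels. Our additive constants are very large, so the result concerns the leading term. We do not claim that $c(P)$ is optimal for each particular process with memory.

### B. Related Work

For independent channels, $L(\boldsymbol\mu)$ is the centralized optimum of Anantharam, Varaiya and Walrand [2]. Boursier and Perchet [3] used deliberate collisions as messages. They showed that the larger distributed lower bound quoted in [1] fails for such policies. The closest result to ours is the DPE policy of Wang et al. [4], which attains $L(\boldsymbol\mu)$ with an unknown number of users. We adopt its division into a leader and followers. Other feedback models are surveyed in [5].

For restless Markov channels, the logarithmic bounds in [6]–[8] require prior bounds on system parameters. Without them, Liu, Liu and Zhao [7] obtain $O(f(n)\log n)$. Pogodin and Lattimore [9] study the almost-sure regret of one player on fixed sequences with an asymptotic gap. For unrestricted sequences, Gan [10] gives a multi-player bound of order $\sqrt n$, up to logarithms.

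The program defining $c(P)$ and its lower bound are instances of the theory of Graves and Lai [11]. Solving such a program at an estimated law is a known centralized technique [12], and correlations have been used in centralized semi-bandits [13]. Our contribution is to attain this constant with distributed users and on individual sequences.

Several tools are borrowed. The entry step is a form of musical chairs [14]. Signalling by timing is classical [15], and our code rests on a point–line incidence estimate [16]. The seed uses two-point sampling [17]. The test is a generalized likelihood ratio in the tradition of Chernoff [18].

*Organization & Suggested Reading:* Section II gives the model and Section III recalls the independent case. Section IV presents the policy and its regret bound. Section V gives the lower bound and compares the constants, and Section VI concludes. Most proofs are in the Appendix. Section III is used only for comparison and may be skipped.

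## II. System Model & Formulation

*Notation:* Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $0\cdot\infty=0$. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $D(u,v)$ for its Bernoulli case.

For a law $p$ on $\{0,1\}^C$, let $p_S$ be its marginal on the coordinates in $S$, and let $\mu_i(p)=p\{x_i=1\}$. Call $p$ *admissible* if these means are distinct and lie in $(0,1)$, as in [1].

### A. Sensing & Channel Models

There are $C$ channels and $U$ users, with $1\le U<C$. (For $U=C$ there is nothing to learn, and the entry step below suffices.) The state in slot $t=1,2,\dots$ is $W(t)\in\{0,1\}^C$, where $W_i(t)=1$ means that channel $i$ is free.

In each slot, each user selects a channel, observes its state, and transmits if it is free. The transmission succeeds if no other user selected that channel, and is a *collision* otherwise. The user learns which occurred. On a busy channel it learns nothing about other users. Users have private random coins and know $C$ and $t$.

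The sequence $W$ is arbitrary and fixed in advance. If it is random, it is independent of the coins and we condition on it.

*Epoch* $m$ consists of slots $2^m,\dots,2^{m+1}-1$. Let $P^{(m)}$ be the empirical law of $W$ in that epoch. For an admissible $P$, define
$$\tau_\delta(W)=\inf\{2^m:\ m\ge0,\ \|P^{(m')}-P\|\le\delta\ \text{ for all } m'\ge m\}.$$
If the empirical law of $W(1),\dots,W(n)$ tends to $P$, then $P^{(m)}\to P$, so $\tau_\delta(W)<\infty$ for every $\delta>0$.

### B. Regret of a Policy

Let $\mathcal S$ be the family of $U$-element sets of channels. For admissible $p$, let $S^*(p)$ be the set of the $U$ best channels, and put
$$\Delta_S(p)=\sum_{i\in S^*(p)}\mu_i(p)-\sum_{i\in S}\mu_i(p).$$
We omit the argument when $p=P$. Let $k^*$ be the channel with the $k$-th highest mean, and set $\Delta=\mu_{U^*}-\mu_{(U+1)^*}$ and $\mu_{\min}=\min_i\mu_i$. Then $\Delta_S\ge\Delta$ for $S\ne S^*$.

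The regret on $W$ is
$$R(n;W)=\sum_{t\le n}\sum_{i\in S^*}W_i(t)-\mathbb E[\text{successes in } n \text{ slots}\mid W].$$
For random $W$ we also use the regret of [1],
$$\bar R(n)=n\sum_{i\in S^*}\mu_i-\mathbb E[\text{successes in } n \text{ slots}].$$
Let $M(n)$ count the slots up to $n$ that contain a collision. A policy is *uniformly good* if $\bar R(n)=o(n^\alpha)$ for all $\alpha>0$ whenever slots are i.i.d. with an admissible law. Finally, put
$$L(\boldsymbol\mu)=\sum_{i\notin S^*}\frac{\mu_{U^*}-\mu_i}{D(\mu_i,\mu_{U^*})}.$$

## III. Special Cases From Known Results

**Theorem 1 (Independent Channels [2], [4]).** *Let slots be i.i.d. with an admissible product law. Every uniformly good policy has $\liminf \bar R(n)/\log n\ge L(\boldsymbol\mu)$. If users always detect that they selected the same channel, DPE has $\limsup \bar R(n)/\log n\le L(\boldsymbol\mu)$.*

The only channel states that influence the selections in DPE are those seen by its leader, who sees one channel per slot. On i.i.d. slots, the law of the selections therefore depends on $P$ only through $\boldsymbol\mu$. Hence DPE has regret $(L(\boldsymbol\mu)+o(1))\log n$ however strongly the channels depend on each other.

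## IV. Main Results

### A. Preliminaries: The Regret Constant

For $A\in\mathcal S$, the laws under which $A$ is not the unique best set form the closed set
$$\mathcal B(A)=\{q:\ \max_{i\notin A}\mu_i(q)\ge\min_{i\in A}\mu_i(q)\}.$$
For admissible $p$, write $A=S^*(p)$ and let $\mathcal A(p)=\{q\in\mathcal B(A):q_A=p_A\}$. These alternatives cannot be detected by staying on $A$. For nonnegative weights $\eta=(\eta_S)_{S\ne A}$, define
$$g(p,\eta)=\inf_{q\in\mathcal A(p)}\sum_{S\ne A}\eta_SD(p_S\|q_S),$$
$$c(p)=\inf\Big\{\sum_{S\ne A}\eta_S\Delta_S(p):\ g(p,\eta)\ge1\Big\}.\tag{1}$$
Call $\eta$ a *$b$-solution for $p$* if it is feasible in (1) and its cost is at most $c(p)+1/b$.

Let $B=S^*\setminus\{U^*\}$. For $i\notin S^*$, put $S_i=B\cup\{i\}$ and
$$I_i=\min\{D(P_{S_i}\|q_{S_i}):\ q_B=P_B,\ \mu_i(q)\ge\mu_{U^*}\}.$$

**Proposition 1 (Bounds on the Constant).** *For admissible $P$,*
$$c(P)\le\sum_{i\notin S^*}\frac{\mu_{U^*}-\mu_i}{I_i}\le L(\boldsymbol\mu),$$
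*with equality throughout if $P$ is a product law.*

*Proof:* See Appendix A. □

The policy solves (1) at an estimate of $P$. The next lemma justifies this, even when $P$ lacks full support. For a family $\pi=(\pi_S)$ of laws on the spaces $\{0,1\}^S$, let
$$G(\pi,\eta,b)=\inf_{q\in\mathcal B(S^*)}\Big[bD(\pi_{S^*}\|q_{S^*})+\sum_{S\ne S^*}\eta_SD(\pi_S\|q_S)\Big].$$

**Lemma 1 (Stability).** *For admissible $P$ and $\varepsilon>0$ there are $r>0$ and $b_0$ with the following property. Suppose that $b\ge b_0$, that $p$ is a law on $\{0,1\}^C$, and that $\|p_S-P_S\|\le r$ and $\|\pi_S-P_S\|\le r$ for all $S\in\mathcal S$. Then $p$ is admissible, $S^*(p)=S^*$, and every $b$-solution $\eta$ for $p$ satisfies*
$$\sum_{S\ne S^*}\eta_S\Delta_S\le c(P)+\varepsilon,\qquad G(\pi,\eta,b)\ge1-\varepsilon.\tag{2}$$

*Proof:* See Appendix B. □

### B. $\rho^{\mathrm{JOINT}}$: Distributed Learning and Access

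**Calendar.** Consecutive epochs are grouped into *frames*, the first of which starts with epoch 2. A frame starting with epoch $m$ has parameters
$$b=\lceil m^{1/6}\rceil,\qquad h=b^2,\qquad w=\lfloor m/2\rfloor.$$
It has the following parts, in order. Every user can compute this calendar.

| Part | Number of epochs |
|---|---|
| Entry | $2C-1$ |
| Census | $C-1$ |
| Two surveys | $20Cb+1$ each |
| Audit | $C$ |
| Moves | $C^2$ |

Each user is a *newcomer*, a *follower* or the *leader*, and has a channel called its *seat*. All start as newcomers with seat 1. Unless a rule below says otherwise, a user selects its seat and ignores collisions. All random draws use fresh coins.

**Entry.** The epochs are: check, contest 2, check, contest 3, …, contest $C$, check.

A newcomer that transmits successfully in a check epoch becomes the leader. A newcomer that collides in a check epoch takes part in the contest immediately following, if there is one. In contest $j$ it selects channel 1 or $j$ by a fair coin in each slot. On a success on $j$, it at once becomes a follower with seat $j$.

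**Census.** There is one epoch for each $j=2,\dots,C$. If the leader does not yet know whether $j$ is a seat, it spends that epoch on $j$, where any free slot gives the answer. Once all answers are known, the census is *complete* and is never repeated. The leader then knows the set $A$ of all seats, including its own, and hence $U=|A|$.

**Links.** Let $\mathbb F$ be the field with $2^w$ elements. The *label* of a slot is its lowest $2w$ binary digits, read as an element of $\mathbb F^2$.

One attempt to send a *packet* $x\in\mathbb F$ uses two epochs. The sender draws $(u,v)\in\mathbb F^2\times\mathbb F^2$ uniformly among the solutions of
$$u_2+v_2+u_1v_1=x.\tag{3}$$
It draws a uniform slot with label $u$ in the first epoch and a uniform slot with label $v$ in the second. In these two slots it selects the receiver's seat. If the receiver sees both collisions, it recovers $x$ from (3).

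A *message* consists of five packets, each attempted $b$ times. It carries $5w$ bits and occupies a *link* of $10b$ epochs. It is received if every packet gets through at least once.

**Surveys.** A survey consists of $C$ downlinks, one *probe epoch* $m'$, and $C$ uplinks. The $i$-th downlink and uplink are reserved for the follower with seat $i$, if there is one. The input is a list of sample sizes $b\le N_S\le b^3$, $S\in\mathcal S$, with sum $N$.

Identify the slots of the probe epoch with the field of $2^{m'}$ elements, and let $J$ be its first $4^h$ elements. The leader draws $\theta_0,\theta_1$ uniformly from this field and $j_1,\dots,j_N$ uniformly from $J$, all independently. It sets
$$t_k=\theta_0+\theta_1j_k,\qquad k=1,\dots,N.$$
The indices $k$ are assigned to the sets in a fixed order, $N_S$ of them to $S$. The survey has three steps.

1. The leader sends each follower the *plan*: $A$, its own seat, $(N_S)$, $\theta_0$, $\theta_1$ and $(j_k)$.
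2. In slot $t_k$, with $k$ assigned to $S$, the user with the $l$-th lowest seat selects the $l$-th lowest channel of $S$. A follower without the plan stays on its seat.
3. Each follower that received the plan sends its $N$ sensing results to the leader.

The survey *fails*, and nothing is sent, if $2h>m'$, if the plan exceeds $5w$ bits, or if two of the $t_k$ coincide. It also fails if a report is missing. Otherwise the leader obtains, for each $S$, the empirical law $\pi_S$ of the $N_S$ joint observations of $S$.

**Audit and moves.** In an audit, the leader draws $m^2$ slots uniformly with replacement from the $i$-th audit epoch and senses channel $i$ in them, for each $i$. Let $A'$ be the $U$ channels with the highest sample means, with ties broken by label. The leader matches $A\setminus A'$ bijectively to $A'\setminus A$.

The move epochs are indexed by pairs $(i,j)$. A follower that collides in move epoch $(i,j)$ takes seat $j$ at the end of that epoch. For each matched pair $(i,j)$, the leader spends epoch $(i,j)$ on channel $i$. If $i$ is its own seat, it then takes seat $j$ itself. It updates $A$ according to the moves that occurred.

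**Tests.** Surveys, audits and moves are used only in *test frames*. The first test frame is the frame after the census is completed.

> **Algorithm 1: The leader in a test frame with first slot $T$**
>
> 1. Run a survey with all $N_S=b$. Choose a law $\hat p$ on $\{0,1\}^C$ minimizing $\max_S\|\hat p_S-\pi_S\|$.
> 2. Require that $\hat p$ is admissible and $S^*(\hat p)=A$. Choose a $b$-solution $\eta$ for $\hat p$, and require $\max_S\eta_S\le b$.
> 3. Run a second survey with $N_A=b^3$ and $N_S=\max\{b,\lceil h\eta_S\rceil\}$ for $S\ne A$. From this survey alone, compute
> $$Z=\inf_{q\in\mathcal B(A)}\sum_{S\in\mathcal S}N_SD(\pi_S\|q_S).$$
> 4. If $Z\ge h/2$, *accept* and set $\ell=(\min\{Z,h\}-b^{3/2})_+$.
> 5. If a survey fails, a requirement is not met, or $Z<h/2$, *reject*: skip any remaining survey, set $\ell=0$, and perform the audit and moves.
> 6. The next test frame is the first later frame that starts at or after $Te^{\ell}$.

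A typical test costs about $c(P)h$ and advances $\log t$ by about $h$. Its messages cost only $O(b)=o(h)$.

### C. Regret Bounds under $\rho^{\mathrm{JOINT}}$

Fix an admissible $P$ and $\varepsilon\in(0,1/4)$. With $r$ from Lemma 1, set
$$\delta=\min\{r/6,\ \mu_{\min}/2,\ \varepsilon\Delta/(3U)\}.$$
In particular, $\delta\le\Delta/12$. Fix $W$ with $\tau_\delta(W)<\infty$.

The symbols $K$ and $\gamma$ denote positive constants that depend only on $(P,U,\varepsilon)$ and may change between lines. Let $m_0$ be a sufficiently large constant of the same kind. A frame is *late* if it starts at or after
$$T_0=\max\{\tau_\delta(W),2^{m_0}\}.$$
In every epoch of a late frame, every channel is free in at least a fraction $\mu_{\min}/2$ of the slots. All probabilities in Lemmas 2–6 are conditional on the past. The constants in Lemmas 2–4 do not depend on $m_0$.

**Lemma 2 (Coordination).** *There is never more than one leader. Once there is one, no newcomers remain and all seats are distinct. After the census the leader always knows $A$, and no packet is ever decoded wrongly. In a late frame with first slot $T$, every attempted move succeeds, and the census is complete by the end of the frame with probability at least $1-Ce^{-\gamma T}$.*

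*Proof:* See Appendix C. □

**Lemma 3 (Reliability of Links).** *Suppose the receiver's seat is free in fractions $\alpha$ and $\beta$ of the two epochs of an attempt. For every packet and every pattern of free slots, the attempt succeeds with probability at least $\alpha\beta-2^{-w/2}$. In a late frame, a message is lost with probability at most $5e^{-\gamma b}$.*

*Proof:* See Appendix D. □

For the analysis, let $\Pi^S$ be the empirical law of the full vectors $W(t_k)$ over the indices assigned to $S$. In a successful survey, $\pi_S$ is the $S$-marginal of $\Pi^S$. Call a survey *accurate* if it succeeds and $\|\Pi^S-P\|\le3\delta$ for all $S$.

**Lemma 4 (Joint Sampling).** *A survey in a late frame is accurate with probability at least $1-Ke^{-\gamma b}$. If $A\ne S^*$, the second survey satisfies*
$$\mathbb E\big[e^{\min\{Z,h\}};\ \text{the survey succeeds}\big]\le Kb^K.\tag{4}$$

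*Proof:* See Appendix E. □

Let $T_1<T_2<\cdots$ be the first slots of the late test frames, with $T_j=2^{m_j}$. Let $T_j^+$ be the first slot after the $j$-th of these frames. *Cycle* $j$ is the interval $[T_j,T_{j+1})$. It is *right* if $A=S^*$ at its start, and *wrong* otherwise. It is *clean* if it is right and both surveys are run and are accurate.

A slot is *off* unless the users select exactly the channels of $S^*$. An off slot adds at most $U$ to the regret. Any other slot adds zero and contains no collision. Define
$$X_j=(\text{number of off slots in cycle } j)\,\mathbf 1\{\text{cycle } j\text{ is not clean}\},$$
$$Y_j=T_j^+\,\mathbf 1\{\text{cycle } j\text{ is wrong}\},\qquad c_\varepsilon=\frac{(1+2\varepsilon)(c(P)+\varepsilon)}{1-2\varepsilon}.$$

**Lemma 5 (Right Cycles).** *A clean cycle has $\log(T_{j+1}/T_j)\ge h/2$ and regret at most $c_\varepsilon\log(T_{j+1}/T_j)$. It has at most $Kb^3$ off slots and at most $Kb$ slots with a collision. If cycle $j$ is right, then $\mathbb E[X_j+Y_{j+1}]\le Km_j^{-2}$.*

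**Lemma 6 (Wrong Cycles).** *If cycle $j$ is wrong, then $X_j\le Y_j+Y_{j+1}$ and $\mathbb E[Y_{j+1}]\le Y_j/2$.*

*Proof of both lemmas:* See Appendix F. □

We can now state the main result.

**Theorem 2 (Regret Under $\rho^{\mathrm{JOINT}}$).** *For every $1\le U<C$, admissible $P$ and $\varepsilon>0$, there are $\delta>0$ and $K<\infty$ such that, for every sequence $W$ and every $n\ge1$,*
$$R(n;W)\le(c(P)+\varepsilon)\log n+K\tau_\delta(W)^2,\tag{5}$$
$$\mathbb E[M(n)\mid W]\le K(\log n)^{5/6}+K\tau_\delta(W)^2.$$
*The policy does not depend on $U$, $P$, $\varepsilon$ or $n$.*

*Proof:* See Appendix G. □

**Corollary 1 (Traffic Models).** *Let $P$ be admissible.*

*(a) If the empirical law of $W(1),\dots,W(n)$ tends to $P$, then $\limsup R(n;W)/\log n\le c(P)$. This holds for almost every path of a stationary ergodic process with one-slot law $P$.*

*(b) If $W(t)$ is a function of the state of a finite irreducible Markov chain, with any initial state, and its stationary law is $P$, then $\limsup\bar R(n)/\log n\le c(P)$. This includes i.i.d. slots.*

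*Proof:* Part (a) follows from (5), the finiteness of $\tau_\delta$, and the ergodic theorem.

For (b), the occupation frequencies of such a chain over $s$ steps deviate from the stationary law by more than $\delta$ with probability exponentially small in $s$, uniformly in the initial state [19, Sec. 3.1]. Hence
$$\mathbb E\tau_\delta^2\le1+\sum_m4^{m+1}\,\mathbb P[\|P^{(m)}-P\|>\delta]<\infty.$$
Also $\sum_{t\le n}\mathbb EW_i(t)=n\mu_i+O(1)$ for a finite irreducible chain. Take expectations in (5) and let $\varepsilon\to0$. □

## V. Lower Bound & Effect of Dependence

### A. Lower Bound

The following is the Graves–Lai bound [11] for this model. We include a proof because the laws need not have full support.

**Theorem 3 (Optimality).** *Let slots be i.i.d. with admissible law $P$. Every uniformly good policy, even a centralized one that knows $U$, satisfies $\liminf\bar R(n)/\log n\ge c(P)$. Consequently, under $\rho^{\mathrm{JOINT}}$,*
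$$\lim_{n\to\infty}\frac{\bar R(n)}{\log n}=c(P).$$

*Proof:* See Appendix H. □

### B. Behavior with Dependence

**Theorem 4 (Gain from Dependence).** *Let $2\le U<C$.*

*(a) If $P$ is admissible and some channel outside $S^*$ is not independent of the vector of the $U-1$ best channels, then $c(P)<L(\boldsymbol\mu)$.*

*(b) Let $\mu_{k^*}=\frac12-(k-U)\Delta$ with $0<\Delta<1/(2C)$. Let $P$ be the law of $(\mathbf 1\{V\le\mu_i\})_{i\le C}$, where $V$ is uniform on $[0,1]$. Then*
$$c(P)\le4(C-U),\qquad L(\boldsymbol\mu)\ge\frac1{4\Delta}.$$

The condition in (a) fails only on a Lebesgue-null set of laws. The model in (b) describes one primary user of random bandwidth.

*Proof:* (a) Let $i\notin S^*$ and let $q$ attain $I_i$. By the chain rule,
$$I_i=D(\mu_i,\mu_i(q))+\sum_{z=0}^1P\{x_i=z\}\,D(P_{B|x_i=z}\,\|\,q_{B|x_i=z}).$$
If $I_i=D(\mu_i,\mu_{U^*})$, then $\mu_i(q)=\mu_{U^*}$ and both pairs of conditional laws agree. The constraint $q_B=P_B$ then reads
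$$(\mu_{U^*}-\mu_i)(P_{B|x_i=1}-P_{B|x_i=0})=0,$$
so $x_i$ is independent of $x_B$. For a dependent channel we therefore have $I_i>D(\mu_i,\mu_{U^*})$, and the second inequality in Proposition 1 is strict.

(b) Let $i=(U+k)^*$, $j=(U-1)^*$, $d=k\Delta$ and $a=(k+1)\Delta$. Under $P$, the events $(x_j,x_i)=(1,0)$ and $(0,1)$ have probabilities $a$ and $0$. Let their probabilities be $u$ and $v$ under a law $q$ attaining $I_i$. Then $u-v=\mu_j-\mu_i(q)\le a-d$. With $s=(a-u)_+$, this gives $s+v\ge d$.

Write the divergence between the two laws of $(x_j,x_i)$ as a sum of four nonnegative terms $y\log(y/z)-y+z$. Such a term is at least $(y-z)^2/(2y)$ when $z\le y$, and it equals $z$ when $y=0$. By data processing,
$$I_i\ge\frac{s^2}{2a}+(d-s)_+\ge\frac{d^2}{2a},$$
where the last step uses $d\le a$. Thus $d/I_i\le2(k+1)/k\le4$, and Proposition 1 bounds $c(P)$. The bound on $L$ follows from $D(\frac12-\Delta,\frac12)\le4\Delta^2$. □

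## VI. Conclusion

Logarithmic regret in distributed medium access requires neither a known number of users nor independent channel states. Convergence of the joint frequencies suffices, and distributed users can extract the full centralized benefit of dependence across channels.

Two questions remain. DPE needs only a bounded expected number of collisions to attain $L(\boldsymbol\mu)$, and we do not know whether that is possible for $c(P)$. It would also be useful to attain $c(P)$ with a moderate additive term.

## Appendix

### A. Proof of Proposition 1

The minimum defining $I_i$ is attained, by compactness and lower semicontinuity. It is finite, since $q_{S_i}$ may be the product of $P_B$ and a Bernoulli law of mean $\mu_{U^*}$. Data processing gives $I_i\ge D(\mu_i,\mu_{U^*})$.

Every $q\in\mathcal A(P)$ satisfies the constraints of some $I_i$. So $\eta_{S_i}=1/I_i$, with all other weights zero, is feasible. Since $\Delta_{S_i}=\mu_{U^*}-\mu_i$, both inequalities follow.

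If $P$ is a product law, raising $\mu_i$ to $\mu_{U^*}$ gives a product law in $\mathcal A(P)$. Feasibility then forces $\sum_{S\ni i}\eta_S\ge1/D(\mu_i,\mu_{U^*})$ for each $i\notin S^*$. Since $\Delta_S\ge\sum_{i\in S\setminus S^*}(\mu_{U^*}-\mu_i)$, we obtain $c(P)\ge L(\boldsymbol\mu)$. □

### B. Proof of Lemma 1

Admissibility and $S^*(p)=S^*$ hold for small $r$ by continuity of the means. Consider sequences with $b_n\to\infty$, $\eta^n\to\eta$, $p^n_S\to P_S$ and $\pi^n_S\to P_S$ for all $S$.

*Step 1: lower limits.* We claim that
$$\liminf G(\pi^n,\eta^n,b_n)\ge g(P,\eta),\qquad\liminf g(p^n,\eta^n)\ge g(P,\eta).\tag{6}$$
Suppose the first lower limit is finite. Pass to a subsequence that attains it and along which near-minimizers $q^n$ converge to some $q\in\mathcal B(S^*)$. The terms $b_nD(\pi^n_{S^*}\|q^n_{S^*})$ are bounded, so Pinsker's inequality gives $q_{S^*}=P_{S^*}$. Thus $q\in\mathcal A(P)$, and joint lower semicontinuity of $D$ gives the first claim. The second follows because $g(p^n,\eta^n)\ge G((p^n_S)_S,\eta^n,b_n)$.

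*Step 2: an upper limit.* We claim that
$$\limsup g(p^n,\eta^n)\le g(P,\eta).\tag{7}$$
Fix $q\in\mathcal A(P)$. Write $x=(y,z)$, where $y=x_{S^*}$, and $q(y,z)=P_{S^*}(y)\kappa(z|y)$ for a kernel $\kappa$. Let $\nu$ be a product law for $z$ with all means in $(\mu_{U^*},1)$. For $a\in(0,1)$, set
$$\kappa_a=(1-a)\kappa+a\nu,\qquad q^a=P_{S^*}\kappa_a,\qquad q^{a,n}=p^n_{S^*}\kappa_a.$$
Since $q^a\ge(1-a)q$,
$$D(P_S\|q^a_S)\le D(P_S\|q_S)-\log(1-a).\tag{8}$$

Some $i\notin S^*$ has $\mu_i(q^a)>\mu_{U^*}$, and $q^{a,n}\to q^a$. So $q^{a,n}\in\mathcal A(p^n)$ for large $n$. Moreover, $p^n\le Hq^{a,n}$ pointwise with $H=1/(a\min_z\nu(z))$, and the same holds for all marginals. The function $u\log(u/v)$ is continuous on the cone $0\le u\le Hv$. Hence
$$D(p^n_S\|q^{a,n}_S)\to D(P_S\|q^a_S)<\infty.$$
It follows that $\limsup g(p^n,\eta^n)\le\sum_S\eta_SD(P_S\|q^a_S)$. Apply (8), let $a\to0$, and take the infimum over $q$.

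*Step 3: conclusion.* If the lemma fails, there are $b_n$, $p^n$, $\pi^n$ as above and $b_n$-solutions $\eta^n$ for $p^n$ that violate (2).

Let $\eta^\circ$ be feasible for $P$ and let $a>0$. By (6) and homogeneity, $(1+a)\eta^\circ$ is feasible for $p^n$ for large $n$. Thus $\limsup c(p^n)\le c(P)<\infty$. Since $\Delta_S(p^n)\to\Delta_S>0$, the $\eta^n$ are bounded, and we may assume $\eta^n\to\eta$.

Then $\sum_S\eta_S\Delta_S\le c(P)$, and $g(P,\eta)\ge1$ by (7). By (6), both inequalities in (2) hold for large $n$, a contradiction. □

### C. Proof of Lemma 2

We show by induction that, until a leader appears, there is at least one newcomer and the followers stay on distinct seats in $\{2,\dots,C\}$.

Newcomers leave channel 1 only in contests, so these followers receive no plan and make no move. In a check epoch, exactly the newcomers select channel 1. A contest is therefore entered only when there are at least two newcomers, and then by all of them. A success on $j$ shows that $j$ was vacant. The winner stays there, so each contest seats at most one user. This proves the invariant. A success in a check epoch shows that exactly one newcomer remains, which gives the claims about the leader.

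The census is exact because followers stay seated during it. In a link, only the designated sender leaves its seat, so every decoded packet is correct. In a move epoch, only the leader leaves its seat, and it sees a collision exactly when the follower does. The targets of moves are distinct and vacant. Hence the seats stay distinct and known, whichever moves succeed.

In a late frame, every epoch has a free slot on every channel. So all checks and census visits are conclusive, and all attempted moves succeed. Suppose contest $j$ starts with at least two newcomers and with $j$ vacant. There are at least $\mu_{\min}T/2$ free slots on $j$. Until there is a winner, each produces one with probability at least $2^{-C}$. So the contest fails with probability at most $e^{-\gamma T}$.

There are $C-1$ channels available to followers. If no such contest fails, a leader therefore exists by the end of the last check, and the census is completed in the same frame. □

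### D. Proof of Lemma 3

Let $Q=2^w$. Since $2w\le m$, all labels occur equally often in each epoch of the frame. Let $f(u)$ be the fraction of free slots among those labelled $u$ in the first epoch. Define $f'(v)$ likewise for the second. These functions take values in $[0,1]$ and have means $\alpha$ and $\beta$.

For uniform $v\in\mathbb F^2$, let $E_u$ be the event that (3) holds, and put $H(v)=\sum_uf(u)\mathbf 1_{E_u}$. Each $E_u$ has probability $1/Q$. For $u\ne u'$, the events $E_u$ and $E_{u'}$ are independent if $u_1\ne u_1'$, because the two linear equations have a unique solution $v$. They are disjoint otherwise. Thus
$$\mathbb EH=\alpha Q,\qquad\operatorname{Var}H\le\sum_uf(u)^2/Q\le Q.$$
Equation (3) has $Q^3$ solutions, so the success probability is
$$\frac{\mathbb E[f'(v)H(v)]}{Q}\ge\alpha\beta-\frac{\mathbb E|H-\alpha Q|}{Q}\ge\alpha\beta-Q^{-1/2}.$$
In a late frame this is at least $\mu_{\min}^2/8$. Attempts are independent given $W$, so a union bound over the five packets finishes the proof. □

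### E. Proof of Lemma 4

We have $m'\le m+Kb$ and $N\le2^Cb^3$. The plan takes
$$2m'+2hN+O(\log b)=2m+O(m^{5/6})$$
bits. For large $m_0$, both the plan and the reports fit in $5w$ bits, and $2h\le m'$.

Two of the $t_k$ coincide only if $\theta_1=0$ or two of the $j_k$ coincide. This has probability at most $2^{-m'}+N^24^{-h}$. With Lemma 3, the survey fails with probability at most $Ke^{-\gamma b}$.

Let $P^J$ be the empirical law of $W(\theta_0+\theta_1j)$ over $j\in J$. These $4^h$ slots are uniform and pairwise independent. So $P^J(x)$ has mean $P^{(m')}(x)$ and variance at most $4^{-h}P^{(m')}(x)$. Since $\|P^{(m')}-P\|\le\delta$, the Cauchy–Schwarz and Markov inequalities give
$$\mathbb P[\|P^J-P\|>2\delta]\le2^C\delta^{-2}4^{-h}.\tag{9}$$

Given $(\theta_0,\theta_1)$, the vectors $W(t_k)$ are i.i.d. with law $P^J$. They are defined whether or not the survey succeeds, and we do not condition on success. Since $N_S\ge b$, Hoeffding's inequality gives $\|\Pi^S-P^J\|\le\delta$ for all $S$, except with probability $Ke^{-\gamma b}$. This proves the first claim.

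Now let $A\ne S^*$. If $\|P^J-P\|\le2\delta$, then $P^J\in\mathcal B(A)$, because $4\delta<\Delta$. On success we then have
$$Z\le\sum_SN_SD\big((\Pi^S)_S\,\|\,P^J_S\big).$$
A sample of size $N_S$ on $\{0,1\}^S$ has at most $(N_S+1)^{2^U}$ possible empirical laws. Each such law $\pi$ has probability at most $e^{-N_SD(\pi\|P^J_S)}$ [19, Sec. 2.1]. By independence across $S$, the exponential of the displayed sum has conditional mean at most $(b^3+1)^{4^C}$.

By (9), the remaining event contributes at most $Ke^h4^{-h}\le K$ to (4). □

### F. Proof of Lemmas 5 and 6

We use two estimates.

*Calendar estimate.* Consider any test frame with first slot $T=2^m$. The next test frame is no later than the successor of the frame containing slot $\lfloor Te^\ell\rfloor$. As $\ell\le h=O(m^{1/3})$, that frame and its successor have $O(b)$ epochs each. So the first slot after the next test frame is at most
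$$Te^{\ell+Kb}\le KT^2,\tag{10}$$
with constants depending only on $C$.

*Audit estimate.* In a late audit, Hoeffding's inequality puts all sample means within $\Delta/4+\delta<\Delta/2$ of the $\mu_i$, except with probability $2Ce^{-m^2\Delta^2/8}$. Hence
$$\mathbb P[A'\ne S^*]\le Ke^{-\gamma m^2}.\tag{11}$$

*Right cycles.* If the first survey is accurate, then $\|\hat p_S-P_S\|\le6\delta\le r$ for all $S$. By Lemma 1, $\hat p$ is admissible, $S^*(\hat p)=A$, and $\eta_S\le(c(P)+1)/\Delta\le b$. So the second survey is run. By Lemma 4, the cycle is clean with probability at least $1-Ke^{-\gamma b}$.

In a clean cycle, Lemma 1 gives $Z\ge hG(\pi,\eta,b)\ge(1-\varepsilon)h$. The leader accepts, and for large $m_0$,
$$\log(T_{j+1}/T_j)\ge\ell\ge(1-2\varepsilon)h.\tag{12}$$

The links and the first probe epoch contain at most $Kb$ off slots. In the second probe epoch, slots assigned to $S^*$ cost nothing. By accuracy, those assigned to $S\ne S^*$ cost at most
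$$N_S(\Delta_S+3U\delta)\le(1+\varepsilon)N_S\Delta_S$$
in total. No other slot is off. Since $N_S\le h\eta_S+b$, the regret of the cycle is at most
$$(1+\varepsilon)(c(P)+\varepsilon)h+Kb\le(1+2\varepsilon)(c(P)+\varepsilon)h.$$
With (12), this is the stated regret bound. There are at most $Kb^3$ off slots, and collisions occur only in links.

In any right cycle, the surveys and the audit create at most $Km^2$ off slots. Further off slots, or a wrong next cycle, require an audit with $A'\ne S^*$. By (10) and (11),
$$\mathbb E[X_j+Y_{j+1}]\le Km^2e^{-\gamma b}+K4^me^{-\gamma m^2}\le Km^{-2}.$$

*Wrong cycles.* On rejection, $T_{j+1}=T_j^+=Y_j$. On acceptance, the next cycle is wrong and $T_{j+1}\le Y_{j+1}$. In both cases $X_j\le T_{j+1}\le Y_j+Y_{j+1}$.

All attempted moves succeed, so the next cycle is wrong only after acceptance or an incorrect audit. For large $m_0$, acceptance implies $\ell=\min\{Z,h\}-b^{3/2}$. By (4), (10) and (11),
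$$\mathbb E[Y_{j+1}]\le T_je^{Kb}\big(Kb^Ke^{-b^{3/2}}+Ke^{-\gamma m^2}\big).$$
These constants do not depend on $m_0$. For large $m_0$, the right side is at most $T_j/2\le Y_j/2$. □

### G. Proof of Theorem 2

We may assume $\tau_\delta(W)<\infty$. Let $s_k$ be the first slot of frame $k$, and let $k_0$ be the first late frame. The calendar gives $s_{k+3}\le Ks_k^2$, and hence $s_{k_0+2}\le KT_0^2$.

If there was a test before frame $k_0$, then (10), applied to the last such test, gives $T_1^+\le KT_0^2$. Otherwise the first test follows the completion of the census. By Lemma 2,
$$\mathbb ET_1^+\le KT_0^2+\sum_{k\ge k_0}Ce^{-\gamma s_k}s_{k+3}\le K\tau_\delta^2.$$

Lemmas 5 and 6 give $\mathbb EY_{j+1}\le\frac12\mathbb EY_j+K\,\mathbb Em_j^{-2}$. The $m_j$ are distinct positive integers, so $\sum_jm_j^{-2}\le2$. Iterating the recursion and summing yields
$$\sum_j\mathbb EY_j\le2\mathbb ET_1^++K.$$
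The same lemmas then give $\sum_j\mathbb EX_j\le K\tau_\delta^2$.

Split the first $n$ slots into three groups.

- Slots before $T_1$ and slots in cycles that are not clean contribute expected regret at most $U\,\mathbb E[T_1+\sum_jX_j]\le K\tau_\delta^2$.
- Completed clean cycles contribute at most $c_\varepsilon\log n$, by Lemma 5 and telescoping.
- At most one clean cycle is unfinished. Its first epoch is at most $\log_2n$, so it contributes at most $Kb^3\le K\sqrt{\log n}\le\varepsilon\log n+K$.

Since $c_\varepsilon+\varepsilon\to c(P)$ as $\varepsilon\to0$ and $\tau_\delta\ge1$, we obtain (5) after renaming $\varepsilon$.

For collisions, the first group again contributes at most $K\tau_\delta^2$. By (12), at most $K2^{2s/3}$ clean cycles have $m_j\in[2^s,2^{s+1})$. Each has at most $K2^{s/6}$ slots with a collision. Summing over $2^s\le\log_2n$ gives $K(\log n)^{5/6}$. □

### H. Proof of Theorem 3

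Extend the set of channels selected in slot $t$ to some $S_t\in\mathcal S$ by a fixed rule, and reveal all their states. Acknowledgements are functions of these states and the selections. Let $T_S(n)$ count the slots with $S_t=S$. Under any admissible i.i.d. law $p$,
$$\bar R(n)\ge\sum_S\Delta_S(p)\,\mathbb E_pT_S(n).\tag{13}$$

Suppose the lower limit of $\bar R(n)/\log n$ under $P$ is finite. By (13), there is a subsequence attaining it along which $\mathbb E_PT_S(n)/\log n\to\eta_S<\infty$ for all $S\ne S^*$. It suffices to show that $\eta$ is feasible in (1).

Fix $q\in\mathcal A(P)$ and form $q^a$ as in Appendix B. Choose the means of $\nu$ to avoid ties, so that $q^a$ is admissible. The set $S^*$ is suboptimal under $q^a$.

Let $E=\{T_{S^*}(n)\ge n/2\}$. Uniform goodness, (13) and Markov's inequality give
$$\mathbb P_P[E^c]+\mathbb P_{q^a}[E]=o(n^{\alpha-1})\quad\text{for every }\alpha>0.$$
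By the chain rule and the Bretagnolle–Huber inequality [20, Thm. 14.2], the left side is at least
$$\tfrac12\exp\Big(-\sum_S\mathbb E_PT_S(n)\,D(P_S\|q^a_S)\Big).$$
These divergences are finite, and the one for $S^*$ is zero. Hence $\sum_{S\ne S^*}\eta_SD(P_S\|q^a_S)\ge1$. Apply (8) and let $a\to0$ to obtain feasibility. The last claim follows from Corollary 1(b), which also shows that $\rho^{\mathrm{JOINT}}$ is uniformly good. □
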